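# A Simpler Wait-free Queue from CAS with Polylogarithmic Step Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Naderibeni and Ruppert built a linearizable wait-free queue for $p$ processes from reads, writes and single-word CAS. It takes $O(\log p)$ steps to enqueue and $O(\log^2 p+\log q)$ steps to dequeue, where $q$ is the queue's size. We give a simpler construction and proof in the same model. Like theirs, our basic queue uses unbounded memory, but every operation takes $O(\log p)$ steps in the worst case. Assuming a garbage collector, as they do, a variant achieves their space bound of $O(pq_{\max}+p^3\log p)$ words, where $q_{\max}$ is the largest size the queue reaches. It takes $O(\log^2 p+\log q_{\max})$ steps per operation in the worst case.

## 1 Introduction

A shared queue is *linearizable* [10] if each operation seems to happen at one instant between its invocation and its response. It is *wait-free* [9] if a process that keeps taking steps always finishes its operation. In queues modelled on that of Michael and Scott [14], processes compete to apply compare-and-swap (CAS) to one location. One success can then make $p-1$ other attempts fail.

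Naderibeni and Ruppert [15] showed that a cost linear in $p$ can be avoided. Their main result is a linearizable wait-free queue with the following bounds.

* An enqueue, or a dequeue that finds the queue empty, takes $O(\log p)$ steps. Any other dequeue takes $O(\log^2p+\log q)$ steps. More precisely, it takes $O(\log p\log c+\log q_e+\log q_d)$, where $c$ is the maximum contention and $q_e,q_d$ are the queue's sizes when the returned item enters and leaves.
* A second version uses $O(pq_{\max}+p^3\log p)$ words and $O(\log p\log(p+q_{\max}))$ amortized steps per operation.
* In both versions, each operation performs $O(\log p)$ CAS instructions.

(Logarithms inside asymptotic bounds are taken to be at least 1.) We obtain all of these bounds from a simplified algorithm. Our basic queue takes $O(\log p)$ steps for every operation, using unbounded memory (Theorems 8 and 9). Our bounded-space queue takes $O(\log^2p+\log q_{\max})$ steps without amortization (Theorem 12).

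We keep the framework of [15]: operations climb a binary tree and are linearized in the batches in which they reach the root. The change is in the order within a batch. In [15], that order depends on how the operations were grouped at every node on the way up, so recovering an enqueue takes a binary search through the history of one node per level. We order by process identifier instead. A batch is then just the difference between two snapshots of a tree of counters, and one descent through both snapshots ranks or selects an operation.

This removes the binary searches. A small table removes the doubling search at the root, together with its analysis in terms of queue sizes. Empty batches become harmless, so we need no arguments to exclude them. The saving is largest for bounded space. There we have no garbage collection phases, no lookups that can fail, and no amortized analysis.

**Model.** We use the model of [15]. Processes are asynchronous and may crash. They communicate by reads, writes and single-word CAS. A word holds a pointer or an item, items are different from null, and a count of operations fits in $O(1)$ words. Our step bounds include local computation. The basic queue uses infinite arrays. For the bounded-space queue, we assume a safe garbage collector and measure the memory reachable from shared and local variables.

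Sections 3–5 rely on no outside result. Section 6 relies only on sequential persistent balanced trees.

## 2 Related Work

**Tree-Based Constructions.** Carrying information up a tree by two update attempts per node goes back to Afek, Dauber and Touitou [1]. It is used in Jayanti's $f$-arrays [12] and in the single-dequeuer queue of Jayanti and Petrovic [13]. Trees also yield polylogarithmic fetch&increment and fetch&add objects [6, 7, 16].

**Polylogarithmic Queues.** The closest work is [15]. From it we take the ordering tree, the linearization by batches with enqueues first, and the use of counts to match dequeues with enqueues. Our *stamp* field and Lemma 5 adapt its *super* field and the proof that this field is off by at most one. Asbell and Ruppert [2] extended the approach to deques, with $O(\log^2p+\log q)$ amortized steps per operation. Both papers keep persistent balanced trees in the ordering tree, as we do in Section 6. For comparison, Jayanti [11] proved an $\Omega(\log p)$ worst-case lower bound for queues built from LL/SC.

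**Weaker Primitives.** Dhulipala, Kripner and Žužić [4] recently built a wait-free queue from registers and test&set, for which the optimal step complexity is $\Theta(p)$. They too describe groups of enqueues as differences of nested vectors of per-process counts. Their dequeuers scan such a difference and compete for its items.

**Other Borrowed Techniques.** Trees of immutable versions, in which a pointer to the root's version is a snapshot of the whole tree, appear in Fatourou and Ruppert's augmented trees [8]. Wei et al. [18] have every reader of a version help to timestamp it before using it. Selecting by descending two persistent counting trees together is folklore in sequential data structures. Our table is a form of segment tree [3]. The round-robin helping of Section 6 is Herlihy's [9].

## 3 Queue Implementation

### 3.1 Overview

By adding idle processes, we may assume that $p=2^h$ with $h\ge1$. The *ordering tree* is a fixed complete binary tree of height $h$. Its leaves belong to processes $0,\dots,p-1$ from left to right.

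Each node $v$ has a pointer $v.cur$ to its current *version*. A version is *installed* when it is stored in $v.cur$. We write $v_0,v_1,\dots$ for the successive versions installed at $v$, and $R_0,R_1,\dots$ for those of the root. Initial versions count as installed at time 0.

A process announces an operation by installing a new version at its leaf. It then *refreshes* each ancestor twice, from the bottom up. A refresh tries to install a version that points to the current versions of the node's two children.

Each version $x$ *contains* a set $ops(x)$ of operations. If $v$ is a leaf, $ops(v_i)$ consists of the first $i$ operations of its owner. For a version of an internal node,
$$ops(x)=ops(x.left)\cup ops(x.right).$$
An operation's *entry version* at $v$ is the first installed version of $v$ that contains it.

### 3.2 Linearization Ordering

We shall see that $ops(R_0)\subseteq ops(R_1)\subseteq\cdots$. For $i\geq 1$, *batch* $i$ is the possibly empty set $ops(R_i)\setminus ops(R_{i-1})$. It has at most one operation of each process (Lemma 3).

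The linearization $L$ lists the batches in order. Within a batch, it lists the enqueues by process identifier and then the dequeues by process identifier.

All ranks start at 0. If $x.enq$ is the number of enqueues in $ops(x)$, then the ranks of batch $i$'s enqueues among all enqueues of $L$ form the integer interval
$$I_i=[R_{i-1}.enq,\ R_i.enq).$$

### 3.3 Designing the Representation

A version has the following fields. Only *stamp* can change after installation.

| Field | Present in | Meaning |
|---|---|---|
| $index$ | all versions | $v_i.index=i$ |
| $enq$, $deq$ | all versions | numbers of enqueues and dequeues contained |
| $left$, $right$ | internal versions | versions of the two children |
| $item$ | leaf versions | argument of the latest operation, or null for a dequeue |
| $out$ | root versions | number of non-null dequeues of $L$ up to the end of this batch |
| $stamp$ | non-root versions | a version of the parent; null at creation |

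In an initial version, the integers are 0, *item* and *stamp* are null, and *left* and *right* point to the children's initial versions. Each node $v$ also has an infinite array $v.log$, whose entry $i$ will point to $v_i$. Finally, there are infinite arrays $table[0],\dots,table[h]$. All array entries are initially null.

A dequeue has three tasks.

**(T1) Find its batch.** Before anybody uses a non-root version, it is stamped with a version that was current at the parent. The dequeue's entry version at the parent is one of the two versions following the stamp of its entry version at the child. So each level takes constant time.

**(T2) Find the batch of the enqueue with a given rank.** The cell $table[j][k]$ stands for the *dyadic interval* $[k2^j,(k+1)2^j)$. For each $j$, a pointer to $R_i$ is written in the cells of the first and last dyadic intervals of length $2^j$ inside $I_i$, if there are any. These intervals together cover $I_i$.

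**(T3) Rank or select an operation within batch $i$.** Descend through $R_{i-1}$ and $R_i$ together, subtracting their counts.

### 3.4 Details of the Implementation

Figure 1 gives the complete code. The variables *id* and *leaf* are the caller's identifier and leaf. Load reads a node's current version and completes the bookkeeping for that version before returning it. Every shared word that changes holds a single pointer.

```
Load(v)
 1  x := v.cur
 2  v.log[x.index] := x
 3  if v ≠ root then
 4      y := v.parent.cur
 5      CAS(x.stamp, null, y)
 6  else if x.index > 0 then Publish(x)
 7  return x

Refresh(v)
 8  w := Load(v)
 9  l := Load(v.left);  r := Load(v.right)
10  x := new version with index = w.index + 1, left = l, right = r,
         enq = l.enq + r.enq, deq = l.deq + r.deq
11  if v = root then x.out := min(x.enq, w.out + x.deq − w.deq)
12  CAS(v.cur, w, x)

Append(a)                                  ▷ a = null for a dequeue
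13  w := Load(leaf)
14  x := new version with index = w.index + 1, item = a, and
         (enq, deq) = (w.enq + 1, w.deq) if a ≠ null,
                      (w.enq, w.deq + 1) otherwise
15  leaf.cur := x
16  for each proper ancestor u of leaf, bottom up, do
        Refresh(u);  Refresh(u)
17  return x

Enqueue(a)
18  Append(a)

Dequeue()
19  x := Append(null)
20  Load(root)
21  for each proper ancestor u of leaf, bottom up, do          ▷ T1
22      d := side of u on which leaf lies;  s := x.stamp.index
23      if u.log[s+1].d.index ≥ x.index then x := u.log[s+1]
                                        else x := u.log[s+2]
24  w := root.log[x.index − 1]
25  e := w.out + Rank(w, x, id)
26  if e ≥ x.enq then return null
27  z := any non-null table[j][⌊e/2^j⌋] with 0 ≤ j ≤ h         ▷ T2
28  w := root.log[z.index − 1]
29  return Select(w, z, e − w.enq)

Publish(x)
30  a := root.log[x.index − 1].enq;  b := x.enq
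31  for j := 0 to h do
32      lo := ⌈a/2^j⌉;  hi := ⌊b/2^j⌋ − 1
33      if lo ≤ hi then { table[j][lo] := x;  table[j][hi] := x }

Rank(w, x, k)                                                  ▷ T3
34  r := 0
35  for each direction d on the path from root to k's leaf do
36      if d = right then r := r + x.left.deq − w.left.deq
37      (w, x) := (w.d, x.d)
38  return r

Select(w, x, r)                                                ▷ T3
39  repeat h times
40      n := x.left.enq − w.left.enq
41      if r < n then (w, x) := (w.left, x.left)
42      else (w, x, r) := (w.right, x.right, r − n)
43  return x.item
```

**Figure 1.** The queue with unbounded memory.

## 4 Proof of Correctness

Fix an execution. Sections 4.1 and 4.2 show that the batches respect the real-time order of operations. They use nothing about Load except that it returns the value read on line 1, so they will apply in Section 6 as well. Section 4.3 verifies the three tasks, and Section 4.4 checks the responses.

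### 4.1 Basic Properties

Every non-initial version installed at $v$ is newly created, and its index exceeds that of the version it replaces by 1. Hence $v_i.index=i$, and $v.cur$ never returns to an earlier value.

By lines 10 and 14, $x.enq$ and $x.deq$ count the enqueues and dequeues in $ops(x)$. All of these operations were invoked before $x$ was created.

**Lemma 1.** *Let $v$ be the child of $u$ on side $d$. If $v_j$ is installed no later than $u_i$, and $u_{i+1}$ exists, then $u_{i+1}.d.index\ge j$.*

*Proof.* The Refresh that installs $u_{i+1}$ reads $u_i$ on line 8. It reads $v.cur$ afterwards, on line 9, when $v_j$ has already been installed. ∎

**Lemma 2.** *For consecutive versions of any node $u$, we have $ops(u_i)\subseteq ops(u_{i+1})$.*

*Proof.* We use induction on the height of $u$. For a leaf, this holds by definition. Otherwise, for each side $d$, the version $u_i.d$ is installed no later than $u_i$. So $u_{i+1}.d.index\ge u_i.d.index$ by Lemma 1, and the induction hypothesis gives $ops(u_i.d)\subseteq ops(u_{i+1}.d)$. ∎

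### 4.2 Propagating Operations to the Root

**Lemma 3.**

*(a) Once an operation's Append returns, the operation is contained in the current version of every node on the path from its leaf to the root.*

*(b) All operations in $ops(v_i)\setminus ops(v_{i-1})$ are in progress when $v_i$ is installed. In particular, they belong to distinct processes.*

*Proof.* (a) Line 15 handles the leaf. Suppose that a version $x$ containing the operation is installed at a child of $u$ before the operation's two calls to Refresh($u$) begin. Let $u_s$ be current when they begin.

The pointer $u.cur$ changes during each call: either the CAS succeeds, or it fails because the pointer has changed since line 8. Thus $u_{s+1}$ is installed after $x$, and $u_{s+2}$ is installed before the second call returns. By Lemmas 1 and 2, $u_{s+2}$ and all later versions of $u$ contain the operation. The claim follows by induction up the path.

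(b) Such an operation is invoked before $v_i$ is installed. If it had also terminated by then, (a) would place it in $ops(v_{i-1})$. ∎

By (a), every terminating operation belongs to a batch. By (b), if one operation terminates before another is invoked and both belong to batches, then the first is in an earlier batch. We record the consequence.

> (∗) Listing the batches in order, with any order inside each batch, gives a sequence that includes all terminating operations and respects their real-time order with every other listed operation.

### 4.3 Correctness of the Dequeue's Searches

Call a version *ready* once some Load has returned it. A ready version is in its node's log. If it is a non-root version, its stamp is set. If it is a non-initial root version, a call to Publish on it has finished.

**Lemma 4.**

*(a) When $v_i$ is installed, for $i\ge1$, the versions $v_0,\dots,v_{i-1}$ are ready. If $v$ is internal, so are $v_i.left$ and $v_i.right$.*

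*(b) After a dequeue executes line 20, its entry versions at all nodes on its path are ready.*

*Proof.* (a) The process that installs a version has already loaded its predecessor and its children, if any (lines 8, 9 and 13). Apply this to $v_1,\dots,v_i$.

(b) By Lemma 3(a), line 20 returns a root version containing the dequeue. A version containing an operation is not initial. So (a) lets us descend along the dequeue's path, finding at each node a ready version that contains it. The entry version is that version or an earlier one, and so it is ready by (a). ∎

Part (a) also shows that the log entry read on line 30 is non-null. The next three lemmas deal with tasks T1, T2 and T3.

**Lemma 5.** *When a dequeue reaches line 24, $x$ is its entry version at the root.*

*Proof.* Line 19 sets $x$ to the entry version at the leaf. Consider an iteration that starts with $x$ equal to the entry version at the child $v$ of $u$ on side $d$. By Lemma 2, $u_i$ contains the dequeue if and only if $u_i.d.index\ge x.index$.

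Let $u_t$ be the entry version at $u$. By Lemma 4, $x$ and $u_0,\dots,u_t$ are ready. Let $x.stamp=u_s$. We claim that $t\in\{s+1,s+2\}$.

Consider the Load whose CAS set this stamp, and let $\tau$ be the time at which it executed line 4. At time $\tau$, the version $u_s$ is current, and $x$ has been installed but has no stamp.

* At time $\tau$, $x$ is not ready, so by Lemma 4(a) no later version of $v$ has been installed. If $u_s$ contained the dequeue, then $s\geq 1$ and $u_s.d=x$. Lemma 4(a) would then make $x$ ready at time $\tau$, a contradiction. Hence $t>s$.
* The version $u_{s+1}$ is installed after $\tau$, and hence after $x$. By Lemma 1, $u_{s+2}$ contains the dequeue if it exists. Hence $t\le s+2$.

Line 23 tests whether $u_{s+1}$ contains the dequeue, so it sets $x$ to $u_t$. It reads only log entries with index at most $t$, which are non-null. ∎

**Lemma 6.** *If $e\in I_b$ and $R_b$ is ready, then line 27 finds a non-null entry and sets $z=R_b$.*

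*Proof.* In Publish($R_i$), the dyadic intervals of length $2^j$ inside $I_i$ are exactly those numbered $lo,\dots,hi$. So $R_i$ is written only in cells whose intervals lie inside $I_i$. The intervals $I_i$ are disjoint, and line 27 reads only cells whose intervals contain $e$. Therefore each entry it reads is null or $R_b$.

Let $J$ be the longest dyadic interval with $e\in J\subseteq I_b$. It exists because $\{e\}$ is dyadic. Its length is $2^j$ for some $j\le h$, since $|I_b|\le p$ by Lemma 3(b). If both neighbours of $J$ of the same length lay inside $I_b$, one of them would combine with $J$ into a longer dyadic interval. So $J$ is the first or last interval of its length inside $I_b$, and the completed Publish($R_b$) has filled its cell. ∎

**Lemma 7.** *If batch $i$ has a dequeue by process $k$, then Rank$(R_{i-1},R_i,k)$ returns its rank among the batch's dequeues. If $0\le r<|I_i|$, then Select$(R_{i-1},R_i,r)$ returns the item of the enqueue of rank $r$ among the batch's enqueues.*

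*Proof.* Following the same path down from $R_{i-1}$ and $R_i$ leads to two versions $w$ and $x$ of one node $v$. They contain exactly those operations of $R_{i-1}$ and $R_i$, respectively, that belong to processes below $v$. By Lemma 2, $x.enq-w.enq$ and $x.deq-w.deq$ therefore count the batch's enqueues and dequeues by those processes.

Rank adds these dequeue counts over the subtrees hanging to the left of the path to $k$. Their leaves are those of processes $0,\dots,k-1$, as required.

Select maintains the invariant that the desired enqueue has rank $r$ among the batch's enqueues below the current node. It thus reaches the enqueuer's leaf. The batch has only one operation of that process, so this enqueue is the latest operation in $x$, and its argument is $x.item$. ∎

### 4.4 Linearizability

**Theorem 8.** *The algorithm in Figure 1 is a linearizable queue.*

*Proof.* By (∗), it suffices to show that each terminating dequeue returns the response it has when $L$ is run sequentially.

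We first show by induction that batches $1,\dots,i$ of this run remove exactly $R_i.out$ items. This is clear for $i=0$. Suppose that it holds for $i-1$. After the enqueues of batch $i$, the queue holds the items of the enqueues with ranks in $[R_{i-1}.out,\ R_i.enq)$. For the dequeue of rank $r$ in batch $i$, put
$$e=R_{i-1}.out+r.$$
This dequeue receives the item of the enqueue of rank $e$ if $e<R_i.enq$, and null otherwise. The total number of items removed by the end of the batch is therefore
$$\min(R_i.enq,\ R_{i-1}.out+R_i.deq-R_{i-1}.deq),$$
which is $R_i.out$ by line 11.

Now consider a terminating dequeue in batch $i$. By Lemmas 4 and 5, $R_0,\dots,R_i$ are ready when it reaches line 24, and after that line $x=R_i$ and $w=R_{i-1}$. By Lemma 7, line 25 computes the number $e$ above. So line 26 returns null exactly when it should.

Otherwise, $e\in I_b$ for some $b$ with $1\le b\le i$. By Lemma 6, lines 27 and 28 set $z=R_b$ and $w=R_{b-1}$. The enqueue of rank $e$ has rank $e-R_{b-1}.enq$ within batch $b$, so line 29 returns its item by Lemma 7. ∎

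## 5 Analysis

**Theorem 9.** *In the unbounded-memory queue of Figure 1, every operation takes $O(\log p)$ steps in the worst case. In particular, the queue is wait-free and each operation performs $O(\log p)$ CAS instructions.*

*Proof.* Publish, Rank, Select, line 27 and the loop on line 21 each consist of at most $h+1$ rounds of constant work. (The rounded quotients on lines 27 and 32 are obtained by repeated halving.) So Load and Refresh take $O(1)$ steps at a non-root node and $O(h)$ steps at the root. An operation calls Refresh twice on each of $h$ nodes, only one of which is the root, and makes at most two further calls to Load. ∎

## 6 Bounding Space Usage

To bound space, we discard the logs and the table. Each root version instead carries the contents of the queue and the responses of its last $p$ batches. Helping delivers each response before it leaves this window.

We use the following standard fact about sequential data structures. It is obtained from balanced trees with split and join [17, Chapter 4] by storing subtree sizes and copying paths [5].

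> **Persistent sequences.** A sequence of $n$ words can be represented by an immutable structure of $O(n+1)$ words. Creating a singleton, finding the length, indexing, splitting at a position and concatenating each take $O(\log(n+2))$ worst-case steps, where $n$ is the total length involved. These operations leave their arguments unchanged.

Sequences are indexed from 0, and $S\cdot T$ denotes concatenation. We write $last(S,n)$ for the last $\min(n,|S|)$ entries of $S$, and $m_v$ for the number of leaves in the subtree of $v$.

### 6.1 Changes to the Implementation

Remove *log*, *table*, *stamp*, *out*, Publish and Select. Load($v$) now just returns $v.cur$. Add the following fields.

* Every version of a node $v$ has a sequence *tail* holding the items of its last $m_v$ enqueues, or all of them if there are fewer. It is empty in initial versions. Line 14 sets it to $\langle a\rangle$ for an enqueue and to $w.tail$ for a dequeue.
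* Every leaf version has a writable word *response*. This is now the only field of a version that changes after installation.
* Every root version has a sequence *queue* of items and a sequence *recent* of pointers to immutable *records*. A record has fields *left*, *right* and *served*. In $R_0$, *queue* is empty and *recent* holds the single record $(R_0.left,R_0.right,\langle\rangle)$.

Records do not point to root versions, so a root version does not keep its predecessors reachable.

Figure 2 gives the remaining changes. For a root version or record $y$, At($y,k$) is the leaf version reached from $y$ by following the path to process $k$. Rank can be applied to records, because it uses only the *left* and *right* fields of the two arguments it starts from.

```
In Refresh(v), replace line 11 by
44  N := last(l.tail, l.enq − w.left.enq) · last(r.tail, r.enq − w.right.enq)
45  x.tail := last(w.tail · N, m_v)
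46  if v = root then
47      Help(w, w.index mod p)
48      Q := w.queue · N
49      split Q into S · x.queue, where |S| = min(|Q|, x.deq − w.deq)
50      y := new record with left = l, right = r, served = S
51      x.recent := last(w.recent · ⟨y⟩, p + 1)

Help(R, k)
52  x := At(R, k);  H := R.recent
53  if x.item ≠ null or At(H[0], k) = x then return
54  find the least j with At(H[j], k) = x by binary search
55  r := Rank(H[j−1], H[j], k)
56  x.response := (H[j].served[r] if r < |H[j].served|, else null)

Dequeue()
57  x := Append(null)
58  Help(Load(root), id)
59  return x.response
```

**Figure 2.** Changes for the bounded-space queue.

A Refresh reads $l$ and $r$ after $w$, so the differences on lines 44 and 49 are non-negative. Also, $|N|\le m_v$, because each child's tail has length at most $m_v/2$. Both facts hold even in a Refresh whose CAS will fail.

### 6.2 Correctness

Lemmas 1–3 and (∗) hold with the same proofs, as does the statement about Rank in Lemma 7.

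For each installed version $x$, we arrange the enqueues of $ops(x)$ in a sequence $E(x)$. At a leaf, we use the order of invocation. At an internal node $u$, $E(u_0)$ is empty and
$$E(u_i)=E(u_{i-1})\cdot E_{left}\cdot E_{right},$$
where $E_d$ is what remains of $E(u_i.d)$ after removing $E(u_{i-1}.d)$. The latter is a prefix of the former, since by Lemma 1 $u_i.d$ is the same version as $u_{i-1}.d$ or a later one.

Define $L'$ like $L$, except that the enqueues of batch $i$ follow their order in $E(R_i)$. Dequeues within a batch are still ordered by process identifier. Call the record created with $R_i$ *record $i$*. By line 51, $R_i.recent$ lists records $\max(0,i-p),\dots,i$.

**Lemma 10.** *In the sequential run of $L'$, the queue's contents after batch $i$ are $R_i.queue$. The dequeue of rank $r$ in batch $i$ receives entry $r$ of record $i$'s served sequence, or null if there is no such entry.*

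*Proof.* We first show, by induction on the time of installation, that $v_i.tail$ lists the items of $last(E(v_i),m_v)$. This is immediate for leaves and initial versions.

Consider the Refresh that installs $u_i$. By Lemma 3(b), each of $E_{left}$ and $E_{right}$ has at most $m_u/2$ enqueues. By the induction hypothesis, their items are therefore suffixes of $l.tail$ and $r.tail$, with the lengths used on line 44. So $N$ lists the items of $E_{left}\cdot E_{right}$, and line 45 computes the right tail.

In particular, in the Refresh that installs $R_i$, the sequence $N$ lists the items enqueued by batch $i$ in the order of $L'$. Lines 48 and 49 append them to $R_{i-1}.queue$, and then remove from the front the items taken by the batch's dequeues. The lemma follows by induction on $i$. ∎

**Lemma 11.** *Every terminating dequeue returns its response in $L'$.*

*Proof.* Help is called only on installed root versions. Consider Help($R_i,k$). If $R_i$ contains no operation of process $k$, or the latest one is an enqueue, the call returns on line 53.

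Otherwise, that latest operation is a dequeue in some batch $b$, where $1\le b\le i$. Among records $0,\dots,i$, those that lead to its leaf version $x$ are exactly records $b,\dots,i$. The call therefore passes line 53 if and only if $i<b+p$. In that case, the binary search finds record $b$, and record $b-1$ precedes it in $H$. By Lemmas 7 and 10, line 56 writes the dequeue's response in $L'$. Hence every write to a *response* field is correct.

It remains to show that such a write precedes line 59. Let the dequeue belong to process $k$ and batch $b$, and let $R_t$ be the version it reads on line 58. By Lemma 3(a), $t\ge b$. The dequeue is still in progress, so it is the latest operation of $k$ in each of $R_b,\dots,R_t$.

If $t<b+p$, the dequeue's own call to Help writes the response. Otherwise, choose $i$ with $b\le i<b+p$ and $i\equiv k\pmod p$. Then $i+1\le t$. The Refresh that installed $R_{i+1}$ completed Help($R_i,k$) before its CAS, and that call wrote the response. ∎

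### 6.3 Analysis

Let $q_{\max}$ be the largest size of the queue in the sequential run of $L'$.

**Theorem 12.** *Assume a safe garbage collector. The modified queue is linearizable and wait-free. In the worst case, each operation takes $O(\log^2p+\log q_{\max})$ steps and performs $O(\log p)$ CAS instructions. At all times, $O(pq_{\max}+p^3\log p)$ words are reachable.*

*Proof.* Linearizability follows from (∗) and Lemma 11.

*Steps.* An operation calls Refresh $2h$ times, with one CAS per call. Lines 44, 45 and 51 handle sequences of length $O(p)$, so they take $O(\log p)$ steps per call. Lines 48 and 49 run twice and take $O(\log(p+q_{\max}))$ steps. Help runs at most three times. Its binary search makes $O(\log p)$ probes of $O(\log p)$ steps each, which dominates its other work. The total is $O(\log^2p+\log q_{\max})$. Each of these calls does a finite amount of work on the immutable structures it has read, so the queue is wait-free.

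*Space.* A non-root version reaches one version of each node $v$ in its subtree, and each of these occupies $O(m_v)$ words including its tail. This is $O(p)$ words per level, or $O(p\log p)$ in all.

A record of an installed root version reaches two such versions and at most $p$ served items, so it also reaches $O(p\log p)$ words. An installed root version has at most $p+1$ records and a queue of at most $q_{\max}$ items. It therefore reaches $O(q_{\max}+p^2\log p)$ words. The same bound holds for the structures built by any single Refresh. They consist of parts of the three versions it read, plus $O(q_{\max}+p)$ new words.

There are $2p-1$ shared *cur* pointers. Each process holds $O(1)$ versions, records and sequences, together with the working memory of at most one sequence operation. Thus the total is $O(p)\cdot O(q_{\max}+p^2\log p)$. ∎

Since $\log^2p+\log q_{\max}=O(\log p\log(p+q_{\max}))$, Theorems 8, 9 and 12 imply every bound quoted from [15] in the introduction.

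## 7 Future Directions

Our $O(\log p)$ bound uses unbounded memory. We do not know whether it can be achieved in space polynomial in $p$ and $q_{\max}$. In Section 6, the extra cost comes from the tails, the binary search in Help, and the sequence holding the queue's contents.

Neither of our queues runs faster when contention is low, and it would be useful to have a bound that depends only on contention. It is also natural to ask whether describing batches as differences of snapshots can simplify the deque of [2].
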